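# The Cost of the Real-Part Constraint in Robust Beamforming with Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust minimum variance beamforming constrains the real part of the array response in place of its magnitude. We bound the worst-case SINR lost by this substitution, and give examples that match the bounds up to absolute constants. The setting is an ideal $n$-element uniform linear array, an uncertainty sector of electrical half-width $\eta\le\pi/2$, and a known signal-free covariance consisting of white noise and arbitrary interference from outside the sector. The largest loss is of order $1+n\eta$. If the interference lowers the optimal worst-case SINR by a factor $\Delta$, the loss is $O(1+\log\Delta)$, and it is bounded by a constant unless $\log\Delta$ is at least of order $n\eta^2$.

## 1 INTRODUCTION

Consider $n\ge2$ isotropic, uncoupled sensors on a line, half a wavelength apart, with the phase reference at the center. A narrow-band plane wave from angle $\theta$ produces the vector

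$$a(\phi)=\begin{bmatrix}e^{-iN\phi/2}&e^{-i(N-2)\phi/2}&\cdots&e^{iN\phi/2}\end{bmatrix}^T,\qquad \phi=\pi\cos\theta,\quad N=n-1.$$

We call $p(\phi)=w^*a(\phi)$ the *response* of the weight vector $w\in\mathbf C^n$.

The desired signal has power $\sigma_{\rm d}^2$, and its value of $\phi$ is known only to lie in an interval $S$. By steering the weights, we may take $S=[-\eta,\eta]$. We assume $0<\eta\le\pi/2$, which covers every range of arrival angles up to $60^\circ$ wide.

The undesired signals are white noise of unit power and uncorrelated plane waves from outside $S$. Their covariance $R_v$ is known, and

$$w^*R_vw=\int|p|^2\,d\mu,\qquad d\mu=\frac{d\phi}{2\pi}+d\mu_{\rm int},\tag{1}$$

where $\mu_{\rm int}$ is any finite nonnegative measure on $[-\pi,\pi]\setminus S$.

The worst-case signal-to-interference-plus-noise ratio (SINR) of $w$ is $\sigma_{\rm d}^2\min_S|p|^2/w^*R_vw$. Its maximum is $\sigma_{\rm d}^2/\Pi_{\rm mag}$, where $\Pi_{\rm mag}$ is the optimal value of

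$$\begin{array}{ll}\text{minimize}&w^*R_vw\\ \text{subject to}&|w^*a(\phi)|\ge1\quad\forall\phi\in S.\end{array}\tag{2}$$

The robust minimum variance beamformer (RMVB) of Lorenz and Boyd [8] changes this constraint in two ways. It replaces the magnitude by the real part, and it covers the curve $a(S)$ by an ellipsoid. The first change alone gives

$$\begin{array}{ll}\text{minimize}&w^*R_vw\\ \text{subject to}&\mathbf{Re}\,w^*a(\phi)\ge1\quad\forall\phi\in S,\end{array}\tag{3}$$

whose optimal value we denote by $\Pi_{\rm re}$.

Problem (3) limits every method based on a convex uncertainty set. Suppose $|w^*z|\ge1$ on a convex set containing $a(S)$. The image of this set under $z\mapsto w^*z$ is separated from the open unit disk by a line, so a phase rotation of $w$ is feasible for (3). Hence no ellipsoid or polyhedron, even one chosen with knowledge of $R_v$, guarantees an SINR above $\sigma_{\rm d}^2/\Pi_{\rm re}$. Our subject is the resulting *loss*

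$$\Lambda=\Pi_{\rm re}/\Pi_{\rm mag}\ge1.$$

### 1.1 Previous work

Worst-case designs were developed for spherical uncertainty by Vorobyov et al. [13] and for ellipsoidal uncertainty in [8]. See [2] for a survey and [16] for a recent treatment. Kim et al. [6] show that worst-case SINR maximization is a convex problem when the uncertainty model is convex. The curve $a(S)$ is not convex. Lorenz and Boyd argue that the real part is a good substitute for the magnitude, especially when the uncertainty is small, but they give no bound on the loss.

For a uniform linear array, both problems can be solved numerically. The constraint in (3) is a linear matrix inequality; see Davidson et al. [1]. Problem (2) is convex in the power pattern $|p|^2$, from which the weights are recovered by spectral factorization [14], [4], [15]. In that form it is a classical moment problem [5].

We will see that (3) has a linear-phase solution, while the solution of (2) may be taken to have minimum phase. Comparisons between these two kinds of design go back to Herrmann and Schüssler [3]; linear-phase robust beamformers are studied in [9]. We know of no earlier bounds on $\Lambda$ that hold for all interference outside the sector.

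Our upper bound uses two standard tools: the equilibrium measure in an external field [10], and the approximation of its potential by cutting the measure into pieces of equal mass [11], [7]. Lemma 4 is a variant of the latter method. The new step is to combine these tools with an optimality condition for (2), which removes the interference from the estimates.

### 1.2 Response descriptions

Let $x=\tan(\phi/2)$. The entries of $a(\phi)$ become $(1+ix)^k(1-ix)^{N-k}(1+x^2)^{-N/2}$ for $k=0,\dots,N$. The responses are therefore exactly the functions

$$p=P(x)(1+x^2)^{-N/2},\qquad \deg P\le N,\tag{4}$$

where $P$ is a complex polynomial. We regard $p$ as a function of $x$ or of $\phi$, as convenient. The sector becomes

$$I=[-b,b],\qquad b=\tan(\eta/2)\le1,$$

and we write $L=2b$ for its length.

Two facts follow from (4). First, every polynomial of degree at most $2N$ that is nonnegative on $\mathbf R$ equals $|P|^2$ for some such $P$. Second, $\mathbf{Re}\,p$ is again a response. Thus the solution of (3) has a real response, *i.e.*, linear phase, and its worst-case SINR is exactly $\sigma_{\rm d}^2/\Pi_{\rm re}$.

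We will also use

$$\|w\|^2=\int_{-\pi}^{\pi}|p|^2\frac{d\phi}{2\pi},\qquad \|p\|_\infty^2\le n\|w\|^2.\tag{5}$$

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. For example, $L\asymp\eta$. We have not tried to optimize the constants.

### 1.3 The cost of the real-part constraint

Let $\Pi_0$ be the optimal value of (2) when $\mu_{\rm int}=0$, and define

$$\Delta=\Pi_{\rm mag}/\Pi_0\ge1.$$

This is the factor by which the interference lowers the best achievable worst-case SINR.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, all $0<\eta\le\pi/2$, and every covariance of the form (1),*

$$\Lambda\le C\big(1+\min\{n\eta,\ \log\Delta\}\big).$$

*If in addition $\log\Delta\le c\,n\eta^2$, then $\Lambda\le C$.*

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. For all $n\ge2$, $0<\eta\le\pi/2$, and $T\ge Cn\eta^2$, there is a covariance of the form (1) for which $\log\Delta\le T$ and*

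$$\Lambda\ge c\big(1+\min\{n\eta,\ T\}\big).$$

*It has at most $n-2$ interferers, each at distance at least $\eta/2$ from $S$.*

Together, the theorems give the order of the largest loss over all scenarios with $\log\Delta\le T$.

| Range of $T$ | Largest loss |
|---|---|
| $0\le T\le c\,n\eta^2$ | $\asymp1$ |
| $Cn\eta^2\le T\le n\eta$ | $\asymp1+T$ |
| $T\ge\max\{Cn\eta^2,\ n\eta\}$ | $\asymp1+n\eta$ |

The transition at $T\asymp n\eta^2$ is located only up to a constant factor.

The quantity $n\eta/\pi$ is the number of beamwidths in the sector. For a fixed sector, the real-part constraint can therefore cost a factor proportional to $n$, and never more, however strong the interference. Its cost stays bounded as $n$ grows unless the interference already costs every beamformer a factor exponential in $n$.

### 1.4 Outline of the paper

In §2 we construct the example that proves Theorem 2. In §3 we prove Theorem 1 by converting a solution of (2) into a linear-phase beamformer. In §4 we show that no such bound survives if the sector is covered by a fixed ellipsoid, or if our assumptions on the sector are dropped. A summary is given in §5.

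## 2 A DIFFERENCE-PATTERN EXAMPLE

Suppose $n-2$ strong interferers leave only two degrees of freedom: a sum pattern and a difference pattern. If both are much narrower than the sector, the difference pattern has far more gain at the edges of the sector for the same output noise. Its central null can be filled by a small term in quadrature. However, its values at the two edges have opposite signs, so the real-part constraint cannot use it.

We now make this precise. If $\min\{n\eta,T\}$ is below an absolute constant, Theorem 2 holds with $\mu_{\rm int}=0$. We therefore assume that it is large.

Let $m=n-2$, and fix an integer $l$ with $2\le l\le\min\{\pi/\eta,m/2\}$. Write $m=k_1(l-1)+k_2$ with $0\le k_2<l-1$, so that $k_1\ge2$ and $k_1l\asymp n$. Define

$$W(\phi)=\left(\frac{\sin(l\phi/2)}{l\sin(\phi/2)}\right)^{k_1}\cos^{k_2}(\phi/2),\qquad \zeta=(nl)^{-1/2}\le\frac1l.$$

Up to a constant, $W$ is a product of $m$ factors $\sin((\phi-\phi_k)/2)$, with $\phi_k\in[2\pi/l,\,2\pi-2\pi/l]$. The responses that vanish at these points, counting multiplicity, are

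$$W(\phi)\big(\xi_1\cos(\phi/2)+\xi_2\sin(\phi/2)\big).\tag{6}$$

For $|\phi|\le\pi/l$ we have

$$-(\log W)''=\tfrac14\sum_k\csc^2\frac{\phi-\phi_k}{2}\asymp k_1l^2\asymp\zeta^{-2}.$$

Since $W$ is even, it follows that

$$\log\frac{W(\phi)}{W(\phi')}\asymp\frac{\phi'^2-\phi^2}{\zeta^2},\qquad 0\le\phi\le\phi'\le\pi/l.\tag{7}$$

For $\pi/l\le|\phi|\le\pi$ we have $l|\sin(\phi/2)|\ge\max\{\sqrt2,\ l|\phi|/\pi\}$, so $W^2\lesssim2^{-k_1}(l\phi)^{-4}$. Using (7), $W(0)=1$, and $2^{-k_1}l^{-3}\lesssim\zeta^3$, we obtain

$$\int_{-\pi}^\pi W^2\cos^2(\phi/2)\,d\phi\gtrsim\zeta,\qquad \int_{-\pi}^\pi W^2(\phi^2+\zeta^2)\,d\phi\lesssim\zeta^3.\tag{8}$$

**The real-part constraint.** Suppose (6) is real and at least one at $\pm\eta$. Adding these two inequalities gives $\xi_1\ge1/W(\eta)$. The two terms of (6) are orthogonal, so (8) gives

$$\|w\|^2\gtrsim\frac{\zeta}{W(\eta)^2}.\tag{9}$$

**The magnitude constraint.** Take $\xi_1=i\zeta$ and $\xi_2=1$. Then $|p|\asymp W(\phi)(|\phi|+\zeta)$ on $S$, and we claim that $|p|\gtrsim\eta W(\eta)$ there. For $|\phi|\ge\eta/2$, this holds because $W$ decreases on $[0,\eta]$. For $|\phi|\le\eta/2$, equation (7) gives

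$$\zeta W(\phi)\ge\zeta e^{c\eta^2/\zeta^2}W(\eta)\gtrsim\eta W(\eta).$$

After scaling, this response is feasible for (2), with

$$\|w\|^2\lesssim\frac{\zeta^3}{\eta^2W(\eta)^2}.\tag{10}$$

**The interferers.** Move the $\phi_k$ slightly, so that they are distinct and remain at distance at least $\eta/2$ from $S$, modulo $2\pi$. The bounds (9) and (10) persist by continuity. Indeed, (10) concerns one explicit response, and (9) concerns a strictly convex quadratic program with two variables and two constraints.

Place an interferer of power $\Gamma$ at each $\phi_k$. Then (10) bounds $\Pi_{\rm mag}$ for every $\Gamma$. As $\Gamma\to\infty$, the solutions of (3) remain bounded, because a multiple of $W\cos(\phi/2)$ is feasible and nulls the interferers. Their limit points are real responses of the form (6). Hence (9) bounds $\Pi_{\rm re}$ from below for large $\Gamma$, and

$$\Lambda\gtrsim\eta^2/\zeta^2=nl\eta^2.$$

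Since $\Pi_0\ge\eta/\pi$, equations (7) and (10) also give $\log\Delta\le C_1nl\eta^2$ whenever $nl\eta^2\ge1$, for an absolute constant $C_1$. For $T\ge2C_1n\eta^2$, choose

$$l=\left\lfloor\min\left\{\frac\pi\eta,\ \frac{T}{C_1n\eta^2}\right\}\right\rfloor\ge2.$$

Then $nl\eta^2\asymp\min\{n\eta,T\}$. Because this quantity is large, we have $nl\eta^2\ge1$ and $l\le m/2$, and so $\log\Delta\le T$. This proves Theorem 2. □

## 3 LINEAR-PHASE WEIGHT SELECTION

Throughout this section, $p$ is the response of a solution of (2), and $P$ is its polynomial in (4).

### 3.1 Narrow sectors

For a sector narrower than one beamwidth, a direct argument gives an explicit bound.

**Lemma 1** *If $n\eta<\pi$, then $\Lambda\le(1-n\eta/\pi)^{-1}$.*

Proof: For each zero $z$ of $P$, let $\ell_z$ be the affine function that agrees with $|x-z|$ at $\pm b$. Its slope is at most one in magnitude, so $\ell_z^2-|x-z|^2$ is a nonnegative multiple of $b^2-x^2$.

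Replace each factor $x-z$ of $P$ by $\ell_z$, and the leading coefficient by its modulus. This gives a real response $q$ with $q\ge|p|$ on $S$ and $|q|\le|p|$ elsewhere. By (5), the sector carries at most a fraction $n\eta/\pi$ of the white-noise output of $q$. The bound follows. □

Remark: The proof shows that the loss is due entirely to white noise inside the sector. For a wide sector, this $q$ can be exponentially larger than $p$ on $S$, and a different construction is needed.

### 3.2 An optimality condition

Conjugating a zero of $P$ does not change $|p|$. We may therefore write $P=P_0P_1$, where $P_0$ is a real polynomial, positive on $I$, with real zeros $y_k\notin I$, and the zeros of $P_1$ lie in the open lower half-plane. Define

$$j=\deg P_1,\qquad W=P_0(x)(1+x^2)^{-N/2},$$

so that $p=WP_1$. If $j=0$, then $\Lambda=1$. We assume from now on that $j\ge1$.

We single out two kinds of nonnegative functions on $I$:

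- $u$ is *realizable* if $u\asymp WQ$ on $I$, for a real polynomial $Q$ of degree at most $j$;
- $Z$ is a *correction* if $Z\asymp W^2H$ on $I$, for a real polynomial $H$ of degree at most $2j$ with $H\le0$ on $\mathbf R\setminus I$.

Both classes are closed under addition and nonnegative scaling.

**Lemma 2** *Suppose $u$ is realizable, $Z$ is a correction, and $1\lesssim u^2\lesssim|p|^2+Z$ on $I$. Then*

$$\Pi_{\rm re}\lesssim\Pi_{\rm mag}+\int_IZ\,dx.$$

Proof: Scale $Q$ by an absolute constant so that $WQ\ge1$ on $I$. For a large absolute constant $C$, the polynomial

$$H_1=C(|P_1|^2+H)-Q^2$$

is nonnegative on $I$. Since $|P_1|^2$ is positive on $\mathbf R$ and has degree exactly $2j$, the polynomial $|P_1|^2+tH_1$ is nonnegative on $\mathbf R$ for small $t>0$. Thus $W^2(|P_1|^2+tH_1)$ is the power pattern of a feasible point of (2).

Optimality of $p$ now gives $\int W^2H_1\,d\mu\ge0$, *i.e.*,

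$$\int(WQ)^2d\mu\le C\,\Pi_{\rm mag}+C\int W^2H\,d\mu.$$

In the last integral, the integrand is nonpositive outside $I$, and $d\mu\le dx/\pi$ inside $I$. □

The hypotheses of Lemma 2 concern only values on $I$, so we need no further information about the interference.

### 3.3 An envelope for the response

The function $V=-\log W$ is analytic and convex on $I$, since

$$V''(x)=N\frac{1-x^2}{(1+x^2)^2}+\sum_k\frac1{(x-y_k)^2}.\tag{11}$$

We use the following standard facts [10, Theorems I.1.3 and IV.1.10]. There is a probability measure $\omega$ on $I$, of finite logarithmic energy, whose potential

$$U(x)=\int\log|x-t|\,d\omega(t)$$

makes $jU-V$ equal to a constant on the support of $\omega$ and no larger on the rest of $I$, apart from a set of capacity zero. Because $V$ is convex, the support is an interval $J=[\alpha,\beta]$.

By moving a scalar factor between $P_0$ and $P_1$, we make this constant zero. Define

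$$G=We^{jU},\qquad d=\beta-\alpha,\qquad x_c=\frac{\alpha+\beta}2,\qquad D(x)=d+|x-x_c|.$$

Let $Y(x)=|(x-\alpha)(x-\beta)|^{1/2}$, and for $x\in I$ put

$$h(x)=\frac1{\pi^2}\int_J\frac{V'(t)-V'(x)}{t-x}\,\frac{dt}{Y(t)}
=\frac{\lambda_1(x)}{1+x^2}+\sum_k\frac1{\pi Y(y_k)\,|y_k-x|}.\tag{12}$$

Here

$$\lambda_1(x)=\frac N{\pi^2}\int_J\frac{1-xt}{1+t^2}\,\frac{dt}{Y(t)}$$

is affine and nonnegative on $I$.

Every statement below about the right endpoint $b$ has a mirror image for $-b$, which we use without further comment.

**Lemma 3** *The measure $\omega$ has a density $g$ given by*

$$jg=\lambda/Y+Yh,\tag{13}$$

*where $\lambda$ is affine and nonnegative on $J$. Moreover:*

(a) *$G=1$ on $J$, $G$ is nonincreasing on $[x_c,b]$, and $\int_IG^2dx\lesssim d$.*

(b) *If $\beta<b$, then $\lambda(\beta)=0$, $(\log G)'(\beta+)=0$, and $-(\log G)''\ge V''$ on $(\beta,b)$.*

(c) *If $\epsilon=b-\beta$ satisfies $0<\epsilon\le d/2$, and $G(b)<1/2$, then $j\,\omega([\beta-\epsilon,\beta])\gtrsim1$.*

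Proof: Equation (13) is the usual inversion of the finite Hilbert transform [12]. To verify it, expand $V'$ in Chebyshev polynomials on $J$. This shows that

$$\text{p.v.}\int_J\frac{Y(t)h(t)}{x-t}\,dt-V'(x)$$

is constant on $J$. The potential of $1/Y$ is constant on $J$, and that of $(t-x_c)/Y(t)$ is a nonzero multiple of $x-x_c$. So there is an affine $\lambda$ for which the right side of (13) has mass $j$ and potential $V$ plus a constant.

The difference between this measure and $j\omega$ has zero mass and zero energy, and hence vanishes. In particular, $U$ is continuous, and there is no exceptional set. Letting $x$ tend to $\alpha$ and to $\beta$ in (13) shows that $\lambda\ge0$ on $J$.

Suppose $\beta<b$. The function $V'(z)-j\int(z-t)^{-1}d\omega(t)$ has boundary values $\pm i\pi jg$ on $J$. By analytic continuation,

$$-(\log G)'=\pi(Yh-\lambda/Y)\quad\text{on }(\beta,b].$$

Since $G\le1$, this forces $\lambda(\beta)=0$. Write $\lambda(x)=\lambda_0(\beta-x)$ with $\lambda_0\ge0$, and set $\tilde h=h+\lambda_0/(x-\alpha)$. Then

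$$jg=Y\tilde h\ \text{ on }J,\qquad -(\log G)'=\pi Y\tilde h\ge0\ \text{ on }(\beta,b].\tag{14}$$

On $(\beta,b)$ we also have

$$-(\log G)''=V''-jU''\ge V''+(x-\alpha)^{-2}.$$

This proves (b). It also shows that $-(\log G)'\ge1/(4d)$ beyond $\beta+d$, which completes (a).

For (c), let $J_1=[\beta-\epsilon,\beta-\epsilon/2]$, on which $Y\asymp\sqrt{d\epsilon}$. If some $y_k$ lies in $(b,b+\epsilon]$, its term in (12) gives $jg\gtrsim1/\epsilon$ on $J_1$, and we are done.

Otherwise, a term-by-term comparison gives $\tilde h(x)\lesssim\tilde h(t)$ for $x\in[\beta,b]$ and $t\in J_1$. (For the first term of (12), note that $\lambda_1(x)\le3\lambda_1(t)$, because $\lambda_1(\alpha)\ge0$.) Also $Y(x)\lesssim Y(t)$. Integrating (14), we obtain

$$\log2<\log\frac1{G(b)}\lesssim j\,\omega(J_1).\qquad\square$$

### 3.4 Polynomial approximation of the envelope

For an interval $J'\subseteq J$, let $\omega_{J'}$ be the restriction of $\omega$ to $J'$, normalized to have mass one. Define

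$$D_{J'}(x)=|J'|+\mathbf{dist}(x,J'),$$

and note that $D_J\asymp D$.

**Lemma 4** (a) *For intervals $J''\subseteq J'\subseteq J$, we have $\omega_{J'}(J'')\lesssim(|J''|/|J'|)^{1/2}$.*

(b) *Let $m\ge1$ and $0\le\nu\le4$ be integers, with $m-\nu$ even and nonnegative. Suppose that $J'=J$ or $m\,\omega(J')\ge2\nu$. Then there is a real polynomial $Q$ of degree $m-\nu$ with*

$$Q\asymp e^{mU}D_{J'}^{-\nu}\quad\text{on }\mathbf R.$$

Proof: Let $\tau(x)$ be the distance from $x$ to $\{\alpha,\beta\}$. Suppose $x$ and $y$ are interior points of $J$ in the same closed half of $J$, with $\vartheta=\tau(x)/\tau(y)\le1$. Any affine function $\ell$ that is nonnegative on $J$ satisfies $\vartheta\ell(y)\le\ell(x)\le2\ell(y)$. Also $Y(x)\asymp\vartheta^{1/2}Y(y)$. Applying these bounds to each term of (12) and (13) gives

$$\vartheta^{3/2}g(y)\lesssim g(x)\lesssim\vartheta^{-1/2}g(y).\tag{15}$$

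The rest of the proof uses only (15).

Let $l=|J'|$, and let $y$ maximize $\tau$ over $J'$, so that $\tau(y)\ge l/2$. Each $t\in J'$ lies in the same closed half of $J$ as $y$. Hence

$$g(t)\lesssim g(y)\big(1+l/\tau(t)\big)^{1/2}\quad\text{on }J',$$

while $g(t)\gtrsim g(y)$ for those $t\in J'$ with $|t-y|\le l/4$. Integration proves (a), together with

$$\omega(J')\asymp l\,g(y).\tag{16}$$

By (a), the integral of $\log^+(l/|x-t|)$ against $\omega_{J'}$ is bounded uniformly in $x$. Consequently,

$$\exp\int\log|x-t|\,d\omega_{J'}(t)\asymp D_{J'}(x),\qquad x\in\mathbf R.\tag{17}$$

Now cut $J$ into $s\ge1$ consecutive cells $J_1,\dots,J_s$, each of mass $1/s$. Let $l_k$ be their lengths and $\xi_k$ their centers of mass. We claim that

$$\prod_{k=1}^s\big((x-\xi_k)^2+l_k^2\big)\asymp e^{2sU(x)},\qquad x\in\mathbf R.\tag{18}$$

For each cell,

$$\left|\log\big((x-\xi_k)^2+l_k^2\big)-2\int\log|x-t|\,d\omega_{J_k}(t)\right|\lesssim\frac{l_k^2}{D_{J_k}(x)^2}.$$

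When $\mathbf{dist}(x,J_k)\le l_k$, this follows from (17). Otherwise it follows from a Taylor expansion about $\xi_k$, whose linear term integrates to zero. To prove (18), it remains to bound the sum of these errors.

At most one cell has $x_c$ in its interior, and it contributes at most one. By symmetry, it suffices to treat the cells in the left half of $J$. Let $\alpha+\tau_k$ be the right endpoint of such a cell. Applying (16) to $J_k$ and to $[\alpha,\alpha+\tau_k]$ gives $l_k\asymp\tau_k/k$. The cells with $D_{J_k}(x)\ge\tau_k/2$ therefore contribute at most a constant times $\sum k^{-2}$.

For the remaining cells, $\tau_k\asymp x-\alpha$. By (15) and (16), their lengths are comparable to one another. Since they do not overlap, they also contribute at most a constant times $\sum k^{-2}$. This proves (18).

If $m=\nu$, then $J'=J$, and (b) follows from (17) with $Q=1$. Otherwise, consider the probability measure

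$$\frac{m\omega-\nu\omega_{J'}}{m-\nu}.$$

By hypothesis, its density is within a factor of two of $g$, so it also satisfies (15). Apply (18) to this measure with $2s=m-\nu$, and then use (17). □

Remark: The polynomials in (18) have even degree. When $j$ is odd, one zero cannot be paired, which is what happens in the example of §2.

### 3.5 Some technical details

Define

$$f=|P_1|e^{-jU},\qquad E=\int_J|p|^2dx,\qquad M=\sqrt{E/d}.$$

Then $|p|=Gf$ on $I$, and $E\le2\pi\,\Pi_{\rm mag}$ by (5).

**Lemma 5** *We have $f(\infty)\lesssim M$. If $x$ is real and $\delta=\mathbf{dist}(x,J)>0$, then*

$$|f(x)-f(\infty)|+\delta|f'(x)|\lesssim\min\left\{\sqrt{E/\delta},\ Md/\delta\right\}.$$

Proof: Because $j$ is an integer, the function

$$r(z)=P_1(z)\exp\left(-j\int\log(z-t)\,d\omega(t)\right)$$

is single-valued, bounded, and analytic off $J$, including at infinity. Its boundary values on both sides of $J$ have modulus $|p|$, and $f=|r|$ on $\mathbf R\setminus J$.

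The harmonic measure of the complement of $J$, seen from infinity, is $dt/(\pi Y)$. By subharmonicity and Hölder's inequality,

$$|r(\infty)|^{1/2}\le\int_J\frac{|p|^{1/2}}{\pi Y}\,dt\le E^{1/4}\left(\int_JY^{-4/3}dt\right)^{3/4}\lesssim M^{1/2}.$$

Cauchy's formula gives

$$r(z)=r(\infty)+\int_J\frac{\kappa(t)}{z-t}\,dt,\qquad|\kappa|\le|p|/\pi.$$

The remaining bounds follow from the Cauchy–Schwarz inequality, applied to this integral and to its derivative. □

### 3.6 Construction of the linear-phase response

Since $L/2\le\max\{D(b),D(-b)\}\le2L$, the number

$$K=\frac{D(b)D(-b)}{Ld}\asymp\frac{\min\{D(b),D(-b)\}}d\gtrsim1$$

measures how deep $J$ lies inside $I$, relative to its own length. We now show that it controls the loss.

**Lemma 6** *$\Pi_{\rm re}\lesssim\Pi_{\rm mag}+K^2E$. In particular, $\Lambda\lesssim K^2$.*

Proof: By Lemmas 3(c) and 4(a), there is an absolute constant $0<c_1\le1/2$ with the following property. If $\epsilon=b-\beta<c_1d$ and $G(b)<1/2$, then

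$$j\,\omega(J')\ge6,\qquad\text{where }J'=[\beta-\epsilon/c_1,\ \beta].\tag{19}$$

Call an endpoint of $I$ *near* if its distance from $J$ is less than $c_1d$, and *far* otherwise. We build the function $u$ of Lemma 2 from at most four terms.

*The central term.* Let $u_0=G$ if $j$ is even, and $u_0=Gd/D$ if $j$ is odd. This function is realizable by Lemma 4(b). It satisfies $u_0\le1\le|p|$ on $I$, and $u_0\gtrsim1$ on $J$. If $b$ is near and $G(b)\ge1/2$, then $u_0\gtrsim1$ on $[\beta,b]$ as well.

*Far endpoints.* Let $A_\pm=f(\pm b)$ if $\pm b$ is far, and $A_\pm=0$ if it is near. By Lemma 5,

$$A_\pm\lesssim M,\qquad|A_+-A_-|\lesssim M/K.\tag{20}$$

(If either endpoint is near, then $K\asymp1$, and the second bound follows from the first.) Define

$$\rho_\pm(x)=\frac{(b\pm x)\,D(\pm b)}{L\,D(x)}=K\frac{(b\pm x)\,d}{D(x)D(\mp b)}.$$

Since $b\pm x\le D(x)+D(\mp b)$, we have $\rho_\pm\le2K$ on $I$. For $x\in[x_c,b]$ we also have

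$$\rho_+\ge\tfrac15,\qquad\rho_-\le5\rho_+,\qquad\rho_+\le1+\rho_-.\tag{21}$$

The first two inequalities follow from $D(x)+D(-b)\le5(x+b)$, $D(x)\le D(b)$, and $b-x\le D(b)$. The third follows from the identity

$$L\,D(x)=(b+x)D(b)+(b-x)(d-b-x_c).$$

With $A=\min\{A_+,A_-\}$, set

$$u_1=\begin{cases}G\,(A_+\rho_++A_-\rho_-),&j\text{ odd},\\ G\,\big(A+(A_+-A)\rho_+^2+(A_--A)\rho_-^2\big),&j\text{ even},\end{cases}
\qquad Z_1=M^2G^2\rho_+\rho_-.$$

By Lemma 4(b) with $J'=J$, the function $u_1$ is realizable and $Z_1$ is a correction. For the latter, $H$ is $b^2-x^2$ times a positive polynomial of degree $2j-2$. Lemma 3(a) gives

$$\int_IZ_1\,dx\lesssim M^2K^2d=K^2E.$$

For $x\in[x_c,b]$ and either parity of $j$, the bounds (20), (21), and $\rho_-\le2K$ give

$$GA_+\lesssim u_1\lesssim G\,(A_++M\rho_-).\tag{22}$$

If $b$ is far, it follows that $u_1\gtrsim G(b)f(b)=|p(b)|\ge1$ on $[x_c,b]$.

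Next we show that

$$A_+\lesssim f(x)+M\rho_-(x),\qquad x\in[x_c,b].\tag{23}$$

This is trivial if $b$ is near, so assume it is far. For $x\le\beta+c_1d/2$ we have $\rho_-\gtrsim1$, and (20) applies. For larger $x$, Lemma 5 gives

$$|f(b)-f(x)|\lesssim Md\int_x^b\frac{dt}{D(t)^2}=\frac{M\rho_-(x)}K.$$

This proves (23). Combining (21)–(23), we obtain $u_1^2\lesssim|p|^2+Z_1$ on $[x_c,b]$. By symmetry, this holds on all of $I$.

*Near endpoints.* Suppose $b$ is near and $G(b)<1/2$. Take $\epsilon$ and $J'$ as in (19), so that $D_{J'}(x)\asymp\epsilon+b-x$ on $I$. Choose $\nu\in\{2,3\}$ with the same parity as $j$, and define

$$\psi(x)=\frac{\epsilon\,(x+b)}{L\,(\epsilon+b-x)},\qquad u_+=f(b)\,G\psi^\nu,\qquad Z_+=\frac E\epsilon\,G^2\psi^3\,\frac{b-x}{\epsilon+b-x}.$$

By (19) and Lemma 4(b), $u_+$ is realizable and $Z_+$ is a correction. For the latter, $H$ is $(x+b)^3(b-x)$ times a positive polynomial of degree $2j-4$.

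Since $\psi\le\epsilon/(\epsilon+b-x)\le1$, we have $\int_IZ_+\,dx\lesssim E$. On $[\beta,b]$ we have $\psi\ge1/4$, so $u_+\gtrsim f(b)G(b)\ge1$ there.

Lemma 5 gives $f(b)^2\lesssim E/\epsilon$. Hence $u_+^2\lesssim Z_+$ wherever $b-x\ge\epsilon/2$. Where $b-x<\epsilon/2$, the same lemma gives

$$|f(b)-f(x)|\lesssim\sqrt{E/\epsilon}\;\frac{b-x}\epsilon,$$

and therefore $u_+^2\lesssim|p|^2+Z_+$.

In all other cases, set $u_+=Z_+=0$. Define $u_-$ and $Z_-$ symmetrically.

The sum $u=u_0+u_1+u_++u_-$ is now bounded below by a positive absolute constant on all of $I$. Lemma 2, applied with $Z=Z_1+Z_++Z_-$, completes the proof. □

### 3.7 An upper bound on the loss

It remains to bound $K$. If $K$ is large, then $W$ has a narrow peak inside the sector. The number of sensors limits how narrow this peak can be, and a narrow peak forces a large noise output.

**Lemma 7** *There is an absolute constant $K_0$ such that, if $n\eta\ge1$ and $K\ge K_0$, then*

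$$K^2E\lesssim n\eta\,\Pi_{\rm mag},\qquad K^2+n\eta^2\lesssim\log\Delta.$$

Proof: Take $K_0\ge8$. The distance $\delta$ from $J$ to $\{-b,b\}$ then satisfies $\delta\ge d$ and $\delta\asymp Kd$. By (11), $V''$ varies by at most a constant factor on the $\delta/2$-neighborhood of $J$.

By Lemma 3(b), $\lambda$ vanishes at both ends of $J$, so $\lambda=0$. Hence

$$1\le j=\int_JYh\,dx\lesssim d^2\max_JV''.$$

We conclude that

$$V''(x)\gtrsim d^{-2}\quad\text{whenever }\mathbf{dist}(x,J)\le\delta/2.\tag{24}$$

*The first bound.* Choose $x_0\in J$ with $|p(x_0)|=M$. The polynomial $P$ has no zeros in the upper half-plane, so

$$|P(x_0+i\delta)|\ge|P(x_0)|\prod_k\left(1+\frac{\delta^2}{(x_0-y_k)^2}\right)^{1/2}.$$

The maximum principle, applied to $P(z)/(z+i)^N$ in that half-plane, gives

$$|P(x_0+i\delta)|\le\|p\|_\infty(1+\delta)^N|x_0+i|^N.$$

Each ratio $\delta^2/(x_0-y_k)^2$ is at most one, and $\delta\le1$. Taking logarithms and using (11) and (24), we obtain

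$$K^2\lesssim\delta^2V''(x_0)\lesssim N\delta+\log\frac{\|p\|_\infty}M.$$

Multiply by $E=dM^2$. Since $M^2\log(\|p\|_\infty/M)\le\|p\|_\infty^2$, equation (5) yields

$$K^2E\lesssim NLE+L\|p\|_\infty^2\lesssim n\eta\,\Pi_{\rm mag}.$$

*The second bound.* Put equal weights $1/l$ on $l=\lceil1/\eta\rceil\le n$ adjacent sensors. The gain is at least $\cos(1/2)$ on $S$, and $\|w\|^2\le\eta$. Thus $\Pi_0\lesssim\eta$, and $E\lesssim L\Delta$. Writing $X=L/d$, we have

$$M^2\lesssim X\Delta,\qquad X\ge1,\qquad X\gtrsim K.$$

We may assume that $b$ is the endpoint farther from $J$, so that $b-\beta\ge L/3$. By Lemma 3(b),

$$\log\frac1{G(b)}\ge\int_\beta^b(b-x)V''(x)\,dx\gtrsim KX+NL^2.$$

The term $KX$ comes from (24) on $[\beta,\beta+\delta/2]$. The term $NL^2$ comes from the middle third of $[\beta,b]$, where $|x|\le7/9$ and hence $V''\gtrsim N$.

On the other hand, $|p(b)|\ge1$, so Lemma 5 gives $1/G(b)\le f(b)\lesssim M$. Therefore

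$$KX+NL^2\le C_2(\log\Delta+\log X+1)\le C_2\log\Delta+C_2X,$$

where the absolute constant $C_2$ does not depend on $K_0$. If $K_0\ge2C_2$, the last term is absorbed by the left side. Since $X\gtrsim K$ and $NL^2\asymp n\eta^2$, the second bound follows. □

*Proof of Theorem 1:* If $n\eta<1$, then $\Lambda\lesssim1$ by Lemma 1. If $j=0$ or $K<K_0$, then $\Lambda\lesssim1$ by §3.2 and Lemma 6.

In the remaining case, Lemmas 6 and 7 give both $\Lambda\lesssim1+n\eta$ and $\Lambda\lesssim\log\Delta$. By Lemma 7, this case cannot occur when $\log\Delta\le c\,n\eta^2$ and $c$ is small enough. □

## 4 ELLIPSOIDAL MODELING AND THE ROLE OF THE ASSUMPTIONS

### 4.1 Covering the sector by an ellipsoid

Theorem 1 concerns the first of the two changes that lead from (2) to the RMVB. The second change has no such guarantee, if the ellipsoid is fixed in advance and interferers may lie arbitrarily close to the sector.

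**Lemma 8** *Let $n\ge3$, and let $\mathcal E\subseteq\mathbf C^n\cong\mathbf R^{2n}$ be any ellipsoid, possibly flat, that contains $a(S)$. There are $n-1$ directions outside $S$ with the following property. With an interferer of power $\Gamma$ in each direction, $\Pi_{\rm re}$ remains bounded as $\Gamma\to\infty$, while*

$$\inf\{w^*R_vw\mid\mathbf{Re}\,w^*z\ge1\ \ \forall z\in\mathcal E\}\to\infty.$$

Proof: Let $\mathcal E'=\{c+Au\mid\|u\|\le1\}$ be the intersection of $\mathcal E$ with the real span of $a(S)$. For $k=1,2$, let $w_k$ be the weight vector whose polynomial is $(b+x)^k(b-x)^{N-k}$. Both functions $w_k^*z$ are real on $\mathcal E'$, and both vanish at the point $a(-\eta)=c+Au_0$.

If both were nonnegative on $\mathcal E'$, both would be multiples of $1-u_0^Tu$. This is impossible, since they are not proportional on $a(S)$. So one of them takes both signs on $\mathcal E'$.

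Move the zeros of its polynomial slightly, to $N$ distinct directions $\phi_1,\dots,\phi_N$ outside $S$. The resulting weight vector $w_0$ has a positive response on $S$ and nulls every interferer. Hence $\Pi_{\rm re}$ remains bounded.

The function $w_0^*z$ still takes both signs on $\mathcal E'$, so it vanishes at some $z_0\in\mathcal E'$. The vectors $a(\phi_k)$ span $w_0^\perp$, so $z_0=\sum_k\xi_ka(\phi_k)$ for some $\xi\in\mathbf C^N$. Every $w$ with $\mathbf{Re}\,w^*z_0\ge1$ then satisfies $\|\xi\|^2\,w^*R_vw\ge\Gamma$. □

### 4.2 A source inside the sector

Theorem 1 fails if the covariance contains a source inside $S$, as it does when the desired signal is present in the data. In that case $\Lambda$ compares output powers.

Take $n=4$ and $y>b$. Place a source of power $\Gamma_0$ at $x=0$, and interferers at $x=\pm y$ whose power tends to infinity. As in §2, the limiting responses are $W$ times an affine function, where

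$$W=(y^2-x^2)(1+x^2)^{-3/2}.$$

A real response of this form that is at least one at $\pm b$ is at least $W(0)/W(b)$ at $x=0$. In contrast, for large $t$ the response $W(x)\,(tx+i/W(0))$ is feasible for (2) and has magnitude one at $x=0$. For large $\Gamma_0$, the ratio of output powers is therefore at least $\tfrac12W(0)^2/W(b)^2$. This is unbounded as $y\downarrow b$.

### 4.3 Very wide sectors

Some restriction on $\eta$ is also needed. Take $n=3$ and $b\ge1$, with one interferer at $\phi=\pi$ whose power tends to infinity. The limiting responses are $P(x)/(1+x^2)$ with $P$ affine.

A real feasible response has $P(0)\ge1+b^2$, so its output noise is at least of order $b^4$. The choice $P=2(bx+i)$ is feasible for (2), with output noise of order $b^2$. Hence $\Lambda\gtrsim\tan^2(\eta/2)$, which is unbounded as $\eta\uparrow\pi$.

## 5 SUMMARY

For an ideal uniform linear array, a sector of half-width $\eta\le\pi/2$, and a known covariance of white noise plus interference outside the sector, we have shown the following:

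- The largest SINR loss caused by the real-part constraint is of order $1+n\eta$. No convex uncertainty set avoids this loss in its guaranteed SINR.
- The loss is $O(1+\log\Delta)$, where $\Delta$ is the degradation that the interference imposes on the optimal beamformer. This order is attained between the thresholds $\log\Delta\asymp n\eta^2$ and $\log\Delta\asymp n\eta$.
- When $\log\Delta\le c\,n\eta^2$, linear-phase weights are optimal to within an absolute constant.
- For $n\ge3$, covering the sector by a fixed ellipsoid can cause an unbounded further loss in guaranteed SINR.
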